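# Sharp leaf size thresholds for optimal weighted random forests

Claude

*Autonomous unpublished manuscript*

## Abstract

The trees of a random forest (RF) can be combined with weights chosen by a Mallows-type criterion. Chen, Yu and Zhang (2023) proposed two such algorithms: a one-step algorithm that minimizes a cubic function, and a faster two-step algorithm that solves two quadratic programs. They proved that both are asymptotically optimal when every leaf holds at least of order $\sqrt n$ observations. We determine the leaf size that each algorithm really needs, and the two answers are far apart. For the two-step algorithm, $\sqrt n$ is necessary. For the one-step algorithm with a regular design in dimension $d\ge2$, it is necessary and sufficient that the leaf size outgrow $(\log n)^{d-1}$. Over arbitrary designs its threshold is $n^{1/4}$. With $J$ quadratic programs, the two thresholds are $n^{1/J}$ and $n^{\max(1/J,1/4)}$. Finally, a convex modification of the cubic criterion is asymptotically optimal for every design as soon as the leaf size diverges.

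## 1. Introduction

The random forest (Breiman, 2001) predicts by averaging many randomized trees with equal weights. Since the trees differ in quality, it is attractive to learn the weights from the data. Chen, Yu and Zhang (2023) do this with the heteroscedastic Mallows criterion of Zhao, Zhang and Gao (2016) and Qiu et al. (2020), in which squared residuals replace the unknown error variances. Their 1step-WRF$_{\rm opt}$ uses the residuals of the weighted forest being evaluated. Their 2steps-WRF$_{\rm opt}$ uses those of a pilot forest and is much faster.

Their theory assumes leaves of size at least of order $\sqrt n$, whereas their experiments with the trees covered by that theory use a minimum node size of 5. This raises two questions. How small may the leaves be? And does the faster algorithm pay for its speed by needing larger leaves?

Earlier work does not answer them. Zhang (2021) relaxed the conditions on the number of candidate models. Peng (2026) obtained minimax oracle inequalities for Mallows averaging of affine estimators with a known common variance, a case in which no leverage condition is needed. Jackknife model averaging (Hansen and Racine, 2012) works with vanishing leverage, but it is a different criterion. Closest in spirit are the condition of Li (1987) for generalized cross-validation, which compares the trace of a smoother with its Frobenius norm, and the finding of Bellec et al. (2025) that generalized cross-validation is inconsistent for finite ensembles of penalized regressions.

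We answer both questions exactly. Each entry of Table 1 is necessary and sufficient for a lower bound $k$ on the leaf size to guarantee asymptotic optimality.

| Weight choice | Regular design, fixed $d\ge2$ | Arbitrary design and dimension |
|---|---|---|
| Two steps | $k\gtrsim n^{1/2}$ | $k\gtrsim n^{1/2}$ |
| $J\ge2$ steps | $k\gtrsim n^{1/J}$ | $k\gtrsim n^{\max(1/J,1/4)}$ |
| One step (cubic) | $k/(\log n)^{d-1}\to\infty$ | $k\gtrsim n^{1/4}$ |
| Convex criterion (4) | $k\to\infty$ | $k\to\infty$ |

*Table 1: Leaf Size Thresholds*

Two ingredients have known origins. The factor $(\log n)^{d-1}$ comes from a count of box shapes like the one behind the potential nearest neighbors of Lin and Jeon (2006). The convex criterion is an observation-wise version of the criterion of Rice (1984), just as the cubic one is an observation-wise version of that of Shibata (1981). For bandwidth selection these two classical criteria are asymptotically equivalent (Härdle, Hall and Marron, 1988). For weighting trees, their observation-wise versions are not.

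Section 2 sets up the problem, Section 3 gives the criteria and the theorems, and Section 4 concludes. Appendix A builds the forests used for necessity, and Appendix B contains the proofs.

## 2. Model and Problem Formulation

We observe predictors $x_i\in\mathbb R^d$ and responses $y_i=\mu_i+e_i$, $i=1,\dots,n$, where $e_i$ has mean zero and variance $\sigma_i^2$. A design is *regular* if $d\ge2$ is fixed and the $x_i$ are i.i.d. on $[0,1]^d$ with a density bounded away from zero and infinity. In an *arbitrary* design, the points and the dimension are unrestricted.

The forest has $M=M_n$ trees whose leaves are axis-parallel boxes. As in the theory of Chen et al. (2023), they are grown without using the responses. Let $\Lambda_m(i)$ index the sample points in the leaf of tree $m$ that contains $x_i$. Let $h_{mi}$ be the multiplicity of observation $i$ in the resample used by that tree. The fitted values of the tree are $P_my$, where

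$$
(P_m)_{ji}=\pi_{mi}\,\mathbf 1\{j\in\Lambda_m(i)\},\qquad \pi_{mi}=h_{mi}\Big/\sum_{j\in\Lambda_m(i)}h_{mj}.\tag{1}
$$

We say that the forest has *leaf size at least $k$* if $\pi_{mi}\le1/k$ for all $m$ and $i$. Without repeated observations, this means that each leaf averages at least $k$ responses. The $\sqrt n$ assumption enters the proofs of Chen et al. in the same form.

For $w$ in the simplex $\mathcal H\subset\mathbb R^M$, put $P(w)=\sum_mw_mP_m$ and $\pi_i(w)=\sum_mw_m\pi_{mi}$, and define

$$
L(w)=\|P(w)y-\mu\|^2,\qquad R(w)=\mathbb E\{L(w)\mid\text{design, trees}\},\qquad \xi=\min_{w\in\mathcal H}R(w).
$$

A weight choice $\hat w$ is *asymptotically optimal* if

$$
\rho(\hat w):=L(\hat w)\big/\min_{w\in\mathcal H}L(w)\ \to\ 1\quad\text{in probability}.
$$

A sequence $k=k_n$ *suffices* for a weight choice if the choice is asymptotically optimal on every sequence of problems that has leaf size at least $k_n$ and satisfies Conditions 1–3 of Appendix B.1. A sequence of problems may be indexed by any infinite set of sample sizes. The main conditions are $M^2=o(\xi)$ and bounded fourth moments.

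## 3. Leaf Sizes for Mallows-type Weighted RFs

### 3.1 Weight Choice Criteria

Write $\hat e(w)=y-P(w)y$. The Mallows criterion with variances estimated at pilot weights $v$ is

$$
C(w\mid v)=\|\hat e(w)\|^2+2\sum_i\hat e_i(v)^2\pi_i(w).
$$

The one-step weights $\hat w$ are a global minimizer over $\mathcal H$ of

$$
C(w\mid w)=\sum_i\hat e_i(w)^2\{1+2\pi_i(w)\}.\tag{2}
$$

The accelerated algorithm starts from the equal weights $w^{\rm eq}$ and sets $\hat\sigma^2=\|\hat e(w^{\rm eq})\|^2/n$. With $C^0(w)=\|\hat e(w)\|^2+2\hat\sigma^2\sum_i\pi_i(w)$, define

$$
w^{[1]}\in\arg\min_{w\in\mathcal H}C^0(w),\qquad w^{[j+1]}\in\arg\min_{w\in\mathcal H}C(w\mid w^{[j]}).\tag{3}
$$

The 2steps-WRF$_{\rm opt}$ uses $w^{[2]}$. We call $w^{[J]}$ the $J$-step weights.

For $k\ge3$ we also consider a minimizer $w^{\rm cvx}$ over $\mathcal H$ of

$$
C^{\rm cvx}(w)=\sum_i\frac{\hat e_i(w)^2}{1-2\pi_i(w)}.\tag{4}
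$$

Each summand is the square of an affine function divided by a positive affine function. Hence (4) is convex, and minimizing it is a second-order cone program.

### 3.2 Asymptotic Optimality

**Theorem 1 (One step).**

(a) Over regular designs in dimension $d$, $k_n$ suffices for $\hat w$ if and only if $k_n/(\log n)^{d-1}\to\infty$.

(b) Over arbitrary designs, $k_n$ suffices for $\hat w$ if and only if $\liminf k_n/n^{1/4}>0$.

(c) The counterexamples have uniform predictors, $\mu=0$ and standard normal errors. If $d\ge2$ is fixed and $k_n=o\{(\log n)^{d-1}\}$, there is one with $\rho(\hat w)\ge n/(\log n)^{5(d-1)}$ with probability tending to one.

**Theorem 2 (Two or more steps).** Fix $J\ge2$.

(a) Over regular designs, $k_n$ suffices for $w^{[J]}$ if and only if $\liminf k_n/n^{1/J}>0$.

(b) Over arbitrary designs, $k_n$ suffices for $w^{[J]}$ if and only if $\liminf k_n/n^{\max(1/J,1/4)}>0$.

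(c) Let $k_n=o(n^{1/J})$ and $A>1$. There is a problem with uniform predictors and normal errors on which $\hat w$ is asymptotically optimal while $\Pr\{\rho(w^{[J]})>A\}\to1$. Its signal depends on $n$ and on the design, and is uniformly bounded when $J=2$. If $k_n=o(n^{1/(2J-1)})$, one can instead take $\mu=0$ and a fixed variance function, and obtain $\rho(w^{[J]})\to\infty$ in probability.

**Theorem 3 (Convex criterion).** Under Conditions 1–3, for any design and any leaf size $k_n\ge3$,

$$
\rho(w^{\rm cvx})\le\frac{k_n}{k_n-2}+o_p(1).
$$

Over either class of designs, $k_n$ suffices for $w^{\rm cvx}$ if and only if $k_n\to\infty$.

Theorem 2 also shows that the additional assumption $M\sqrt n=o(\xi)$, which Chen et al. impose on the two-step algorithm, is not needed.

The thresholds differ for the following reason. Residuals shrink where leverage is high, so criterion (2) underestimates the risk by about $4\sum_i\sigma_i^2\pi_i(w)^2$. This is negligible when the leaves containing a given point share many other points. Boxes in a fixed dimension have few essentially different shapes, which forces such sharing.

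Frozen residuals cause a further error, because the bias of the pilot is mistaken for noise. Geometry does not remove this error, and in the worst case each quadratic program reduces it only by a factor $k$. Criterion (4) has no pilot and cancels the shrinkage exactly.

## 4. Conclusion

The $\sqrt n$ leaf size assumption is exactly what the two-step algorithm needs, while polylogarithmic leaves are enough for the one-step algorithm on regular designs. No fixed number of further steps closes this gap. The convex criterion needs less than either algorithm, and at leaf size 5 it is already asymptotically within a factor $5/3$ of the best weights.

These are worst-case thresholds for in-sample loss, and the forests that attain them mix trees of different depths. They do not say that every forest with small leaves is weighted badly. Response-dependent splits are not covered.

## Appendix A. Tree-Building Algorithms

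Both constructions use uniform predictors on $[0,1]^d$, normal errors and no resampling. Given the design, the trees are i.i.d. The smallest leaves have $K$ points, where $K\ge k_n$ is an integer and $K\to\infty$.

### A.1 Forest A

Let $\mu=0$ and $\sigma_i=1$. Choose $D$ with $n'=K2^D\in(n/4,n/2]$, and put $U=n'/K^2$. Let $I$ index the $n'$ points with the smallest first coordinates. The other points form one leaf in every tree.

For a vector $a$ of $d$ nonnegative integers with sum $|a|\le D$, the tree $T_a$ divides $I$ by $a_1$ rounds of median splits on coordinate 1, then $a_2$ rounds on coordinate 2, and so on.

With probability $1/2$, a tree of the forest is the *coarse* tree $T_{(\log_2\ell,0,\dots,0)}$, where $\ell\le U$ is a power of two. Otherwise it is a *fine* tree $T_a$, with $a$ uniform on a set $\mathcal A$ of vectors with $|a|=D$. We use three versions.

- **A1.** The dimension $d\ge2$ is fixed, $\mathcal A=\{a:|a|=D,\ a_1\le D/2\}$, $M=\lceil(\log n)^{d-1}\rceil$, $K=o(M)$ and $\ell\asymp M^3$.
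- **A2.** As in A1, except that $K\asymp M$ and $\ell\in(U/2,U]$.
- **A3.** Here $d=M=\lceil n^{1/4}\rceil$, $\mathcal A$ consists of $D$ times the coordinate vectors, $K=o(M)$ and $\ell\asymp n^{3/4}/K$.

In all versions $M^2=o(\ell)$. In A1 and A3, also $\ell=o(U)$.

### A.2 Forest B

Fix $J\ge2$ and $\beta\ge1$, and suppose that $K^J=o(n)$. The error variance is 4 when $x_{i1}\le1/3$ and 1 otherwise. Let

$$
q=\lfloor\#\{i:x_{i1}\le1/3\}/K\rfloor\sim n/(3K),
$$

and let $\ell\sim4n/(3\beta K^J)$ be an even integer.

Sort the points by their first coordinate. The first $qK$ points form $W$. The last $J\ell K=o(n)$ points form consecutive groups $S_1,\dots,S_J$ of size $\ell K$. The remaining points form one leaf in every tree.

On the two halves of $S_j$ let $\mu_i=\pm(\beta K^{J-1-j})^{1/2}$, and let $\mu_i=0$ elsewhere. Then

$$
B_j:=\sum_{i\in S_j}\mu_i^2=\beta\ell K^{J-j},\qquad B_1\sim4q.
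$$

There are $J+1$ types of tree.

- Type 0 keeps $W$ whole and cuts every $S_j$ into $\ell$ consecutive blocks of size $K$.
- Type 1 differs from type 0 by keeping $S_1$ whole and cutting $W$ into $q$ blocks of size $K$.
- Type $j\ge2$ differs from type 0 by keeping $S_j$ whole and cutting $S_{j-1}$ only into its two halves.

The forest draws $M$ types uniformly, where $M\to\infty$ and $M^2=o(\ell)$. All types appear with probability tending to one.

## Appendix B. Proofs of Theorems 1–3

### B.1 Regularity Conditions

**Condition 1.** $M^2/\xi\to0$ in probability.

**Condition 2.** Given the design and the trees, the errors are independent and centered, with $\sigma_i^2\ge c>0$ and $\mathbb Ee_i^4\le C$.

**Condition 3.** $\max_m\|P_m\|_{\rm op}\le C$ and $\|\mu\|^2=O_p(n)$.

Condition 1 and the fourth moment bound correspond to Conditions 1 and 2 of Chen et al. (2023). The norm bound is a property they use in their Lemma 1, and it holds with $C=1$ without resampling. We state independence, the variance lower bound and the bound on $\mu$ explicitly. The last is used only to control $\hat\sigma^2$.

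Below, $c$ and $C$ denote positive constants that may change. Every $O_p$ and $o_p$ term is uniform in the weights, so data-dependent weights may be substituted.

### B.2 Preliminary Results

**Lemma 1 (Known inequalities).**

(i) (de la Peña, 1992, Theorem 1.) Let $e'$ be an independent copy of a vector $e$ with independent coordinates. For functions $g_{ij}$ with values in a separable Banach space,

$$
\mathbb E\Big\|\sum_{i\ne j}g_{ij}(e_i,e_j)\Big\|^2\le64\,\mathbb E\Big\|\sum_{i\ne j}g_{ij}(e_i,e'_j)\Big\|^2 .
$$

(ii) (Ledoux and Talagrand, 1991, Theorem 4.12.) For independent uniform signs $\varepsilon_i$, a bounded set $T\subset\mathbb R^n$ and 1-Lipschitz functions $\psi_i$ vanishing at zero,

$$
\mathbb E\sup_{t\in T}\Big|\sum_i\varepsilon_i\psi_i(t_i)\Big|^2\le4\,\mathbb E\sup_{t\in T}\Big|\sum_i\varepsilon_it_i\Big|^2 .
$$

(iii) (From the relative Vapnik–Chervonenkis inequalities; Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1.) For a regular design, let $N(A)$ count the sample points in a box $A$. With probability tending to one, all boxes satisfy

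$$
N(A)\le2\,\mathbb EN(A)+C\log n,\qquad \mathbb EN(A)\le2N(A)+C\log n .
$$

Now write $b(w)=P(w)\mu-\mu$ and $u(w)=b(w)+P(w)e$. The quantity $\bar u_i(w)=u_i(w)-\pi_i(w)e_i$ does not involve $e_i$. Since $\hat e(w)=e-u(w)$,

$$
\hat e_i(w)^2=\{1-2\pi_i(w)\}e_i^2+u_i(w)^2-2e_i\bar u_i(w).\tag{5}
$$

**Lemma 2.** Assume Conditions 2 and 3, and let $\phi$ be a fixed Lipschitz function. Then

(a) $L(w)-R(w)=O_p(M)R(w)^{1/2}$;

(b) $\sum_i(e_i^2-\sigma_i^2)\pi_i(w)\pi_i(v)=O_p(M/k)R(v)^{1/2}$;

(c) $\sum_i\phi\{\pi_i(w)\}e_i\bar u_i(v)=O_p\{M|\phi(0)|+M/k\}R(v)^{1/2}$.

*Proof.* We condition on the design and the trees. Parts (a) and (b) use a Cauchy–Schwarz argument of the kind in Zhang (2021) and Qiu et al. (2020). Put $f_l=\|P_l\|_F$. All entries of the $P_l$ are nonnegative, so

$$
R(v)\ge\|b(v)\|^2+c\sum_lv_l^2f_l^2.\tag{6}
$$

Consequently, whenever $\mathbb EZ_{ml}^2\le C\tau^2f_l^2$,

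$$
\Big|\sum_{m,l}w_mv_lZ_{ml}\Big|\le CR(v)^{1/2}\Big(\sum_{m,l}Z_{ml}^2/f_l^2\Big)^{1/2}=O_p(\tau M)R(v)^{1/2}.
$$

Condition 2 gives ${\rm Var}(e^\top Ae)\le C\|A\|_F^2$. Let $Z_{ml}$ be this quadratic form, centered. The choice $A={\rm diag}(\pi_{mi}\pi_{li})$, with $\tau=1/k$, proves (b). The choice $A=P_m^\top P_l$, with $\tau=1$, controls the quadratic part of $L-R$.

For the linear part, let $\Pi$ project onto the span of the $M$ vectors $P_m\mu-\mu$. Then $|b(w)^\top P(w)e|\le\|b(w)\|\max_m\|\Pi P_me\|$, and $\mathbb E\|\Pi P_me\|^2\le CM$. This proves (a).

For (c), take an orthonormal basis of that span together with the vectors $\{P_l-{\rm diag}(P_l)\}e/f_l$. By (6), $\bar u(v)$ is a combination of these at most $2M$ vectors, with squared coefficients summing to at most $CR(v)$. By Cauchy–Schwarz it is enough to show, for each such vector $z$, that

$$
\mathbb E\sup_w\Big|\sum_i\phi\{\pi_i(w)\}e_iz_i\Big|^2\le C\{\phi(0)^2+M/k^2\}.
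$$

The constant part $\phi(0)$ contributes at most $C\phi(0)^2$, so consider $\psi=\phi-\phi(0)$. If $z$ is random, Lemma 1(i) in the space of continuous functions on $\mathcal H$ lets us replace it by a copy $z'$ independent of $e$. Otherwise put $z'=z$.

Symmetrize, and condition on $\zeta_i=e_iz'_i$. Apply Lemma 1(ii) to the maps $s\mapsto\zeta_i\psi(s/\zeta_i)$, dropping terms with $\zeta_i=0$. This bounds the expectation by

$$
C\,\mathbb E\sup_w\Big|\sum_i\varepsilon_i\zeta_i\pi_i(w)\Big|^2\le C\sum_m\sum_i\pi_{mi}^2\,\mathbb E\zeta_i^2\le CM/k^2 .
$$

Here the supremum is attained at a vertex of $\mathcal H$, and $\mathbb E\|z'\|^2\le C$. ∎

By (a) and Condition 1, $L/R\to1$ uniformly. Hence $\rho(w)=\{1+o_p(1)\}R(w)/\xi$, and it is enough to study $R$. Define the nonnegative quantities

$$
H(w,v)=\sum_i\sigma_i^2\pi_i(w)\pi_i(v)\le Cn/k^2,\qquad Q(w,v)=\sum_i\pi_i(w)u_i(v)^2\le L(v)/k .
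$$

Substitute (5) into the criteria and use Lemma 2 with $\phi=1$ and with $\phi(s)=s$. This gives

$$
C(w\mid v)=\|e\|^2+R(w)-4H(w,v)+2Q(w,v)+O_p(M)\{R(w)^{1/2}+R(v)^{1/2}/k\},\tag{7}
$$

$$
C^0(w)=\|e\|^2+\{1+o_p(1)\}R(w)+2\sum_i(\hat\sigma^2-e_i^2)\pi_i(w).\tag{8}
$$

The remainder in (7) is $o_p\{R(w)+R(v)/k\}$. In particular, if $k\to\infty$,

$$
C(w\mid w)=\|e\|^2+\{1+o_p(1)\}R(w)-4H(w,w).\tag{9}
$$

**Lemma 3 (Overlap of leaves).** The inequality $H(w,v)\le\{R(w)R(v)\}^{1/2}/\Omega$ holds for all $w,v\in\mathcal H$ in each of the following cases.

(a) $\Omega=k/M'$, where $M'\le M$ is the number of distinct trees.

(b) $\Omega=ck/(\log n)^{d-1}$, with probability tending to one, if the design is regular and $k/\log n\to\infty$.

*Proof.* By Cauchy–Schwarz we may take $v=w$. Fix $i$ with $\pi_i(w)>0$, and define the probability vector $\nu_m=w_m\pi_{mi}/\pi_i(w)$. By (1),

$$
\sum_jP(w)_{ji}^2=\pi_i(w)^2\sum_{m,l}\nu_m\nu_l\,|\Lambda_m(i)\cap\Lambda_l(i)| .
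$$

Suppose that there are $T$ sets, each with at least $s$ points, such that every $\Lambda_m(i)$ contains one of them. Assign each tree to one such set. The squared $\nu$-masses of the $T$ groups sum to at least $1/T$, so the double sum is at least $s/T$. Since $R(w)\ge\sum_i\sigma_i^2\sum_jP(w)_{ji}^2$, we may take $\Omega=s/T$. Using the leaves themselves as the sets gives (a).

For (b), work on the event of Lemma 1(iii). Every leaf, intersected with the cube, has volume at least $c_1k/n$. Given a leaf containing $x_i$, keep in each coordinate the longer of its two parts on either side of $x_i$. Round that length down to $2^{-a_r}$, with $a_r$ a nonnegative integer. This gives an open box inside the leaf, with a corner at $x_i$ and volume at least $4^{-d}c_1k/n$.

Increase $a_1$ until $|a|=D:=\lceil\log_2\{4^dn/(c_1k)\}\rceil$. The box now has volume of order $k/n$, so it holds at least $c_2k$ points. For a given $i$, at most $2^d(D+1)^{d-1}$ boxes arise in this way. ∎

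### B.3 Proof of Theorem 1

**Sufficiency.** By (9), we need $\sup_wH(w,w)/R(w)\to0$. For regular designs this is Lemma 3(b). For arbitrary designs with $k\gtrsim n^{1/4}$, Lemma 3(a) gives

$$
\frac{H(w,w)}{R(w)}\le\min\Big\{\frac Mk,\frac{Cn}{k^2\xi}\Big\}\le\Big(\frac{Cn}{k^4}\cdot\frac{M^2}{\xi}\Big)^{1/3}\to0 .
$$

**Necessity.** If the stated condition fails, pass to a subsequence on which $k_n=O\{(\log n)^{d-1}\}$ in case (a), or $k_n=o(n^{1/4})$ in case (b). We use A2 for (a), A3 for (b), and A1 for (c).

*Inner products.* Given $I$, the ranks within $I$ of the $d$ coordinates are independent uniform permutations. Fix $i\ne j$ in $I$ and condition on the ranks of the first $r-1$ coordinates. Suppose that $i$ and $j$ still share a node of $T_a$, of size $N$. They remain together after the splits on coordinate $r$ with probability

$$
\frac{N2^{-a_r}-1}{N-1}\le2^{-a_r}.
$$

They therefore share a leaf in both $T_a$ and $T_{a'}$ with probability at most $\prod_r2^{-\max(a_r,a'_r)}$. Separating the common leaf, the diagonal entries on $I$ and the remaining entries gives

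$$
\langle P_a,P_{a'}\rangle_F=1+2^{|a|+|a'|}/n'+X_{aa'},\qquad X_{aa'}\ge0,\quad\mathbb EX_{aa'}\le2^{|a\wedge a'|},\tag{10}
$$

where $a\wedge a'$ is the coordinatewise minimum.

For two fine trees, the middle term equals $U$, and $2^{|a\wedge a'|}=KU\,2^{-\|a-a'\|_1/2}$. For independent $a,a'\in\mathcal A$ we have $\mathbb E\,2^{-\|a-a'\|_1/2}\le C/M$. In A1 and A2, this holds because $|\mathcal A|\asymp M$ and $\sum_{z\in\mathbb Z^d}2^{-\|z\|_1/2}<\infty$. In A3, the expectation is at most $1/d+2^{-D}$.

The forest has $(1/2+o_p(1))M$ fine trees. If $\bar w$ is uniform on them, Markov's inequality gives

$$
R(\bar w)=U\{1+O_p(K/M)\}.\tag{11}
$$

Let $t=t(w)$ be the total weight of the fine trees. By (10), $R(w)\ge(1-t)^2\ell+t^2U$. Hence $\ell/2\le\xi\le\ell+1$ once a coarse tree has been drawn, and Conditions 1–3 hold. On $I$ we have $\pi_i(w)=t/K+O(K^{-2})$, so

$$
H(w,v)=t(w)t(v)U+o(U).\tag{12}
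$$

*Versions A1 and A3.* By (9) and (12),

$$
C(w\mid w)-\|e\|^2\ge-3t^2U-o_p(U).
$$

By (11), the left side equals $-3U+o_p(U)$ at $\bar w$. Therefore $t(\hat w)\to1$, and $\rho(\hat w)\ge\{1-o_p(1)\}U/\ell\to\infty$. In A1, $U/\ell\asymp n/(K^2M^3)$ is of larger order than $n/M^5$, which proves (c).

*Version A2.* By (10), the largest inner product between the coarse tree and a fine tree is at most $1+\ell/K+O_p(M2^{D/2})=o_p(U)$.

Let $\lambda=\ell/U\in(1/2,1]$, and let $\theta U$ be the smallest risk of a combination of fine trees. Then $\theta\ge1$, and $\theta=O_p(1)$ by (11). The minimum of $R(w)/U$ subject to $t(w)=t$ is $g(t)+o_p(1)$, where

$$
g(t)=\lambda(1-t)^2+\theta t^2 .
$$

By (9) and (12), $t(\hat w)$ minimizes $g(t)-4t^2$ on $[0,1]$ up to $o_p(1)$.

If $\hat w$ were asymptotically optimal, then $t(\hat w)=t_0+o_p(1)$, where $t_0=\lambda/(\lambda+\theta)\le1/2$ minimizes $g$. But moving from $t_0$ to $t_0+t_0/(\lambda+\theta)\le1$ lowers $g(t)-4t^2$ by at least $7t_0^2/(\lambda+\theta)$. This amount is bounded away from zero in probability, a contradiction. ∎

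### B.4 Proof of Theorem 2

**Sufficiency.** Write $R_j=R(w^{[j]})$. Conditions 2 and 3 give $\hat\sigma^2=O_p(1)$, so (8) yields $R_1=O_p(\xi+n/k)$. Comparing $w^{[j+1]}$ with a minimizer of $R$ in (7) gives

$$
\{1-o_p(1)\}R_{j+1}\le\{1+o_p(1)\}\xi+4H(w^{[j+1]},w^{[j]})+O_p(R_j/k).\tag{13}
$$

We claim that, for $2\le j\le J$,

$$
R_j\le\{1+o_p(1)\}\xi+O_p(n/k^j).\tag{14}
$$

For $j=2$ this follows from $H\le Cn/k^2$. For the induction step, it is enough to show that the term $H$ in (13) is $o_p(R_{j+1}+R_j/k)$. For regular designs this follows from Lemma 3(b), since $\Omega^2/k\to\infty$.

For arbitrary designs, put $\delta=M/\sqrt\xi\to0$. If $n/k^2\le\delta\xi$, then $H\le C\delta\xi$. Otherwise (14) gives $R_j=O_p\{n/(\delta k^2)\}$. Lemma 3(a) and $k^2\gtrsim\sqrt n$ then give

$$
H=O_p(M\delta^{-1/2})R_{j+1}^{1/2}=O_p(\delta^{1/2})R_{j+1}.
$$

This proves (14). As $n/k^J=O(1)$ and $\xi\to\infty$, we conclude that $R_J/\xi\to1$.

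**Necessity of $n^{1/J}$.** Pass to a subsequence on which $k_n^J=o(n)$ and use Forest B. Let $w_j$ now denote the total weight of type $j$. The bias is $-w_j\mu$ on $S_j$ and zero elsewhere, so

$$
R(w)=\sum_{j=1}^JB_jw_j^2+4(q-1)w_1^2+V(w),\qquad \ell w_0^2\le V(w)\le J\ell+8 .\tag{15}
$$

Thus $\ell/(J+1)\le\xi\le J\ell+8$, and Conditions 1–3 hold. There are only $J+1$ distinct trees, so $\hat w$ is asymptotically optimal by (9) and Lemma 3(a).

*The first step.* Since $L(w^{\rm eq})=O_p(q)=o_p(n)$, we have $\hat\sigma^2\to4/3+2/3=2$. On $W$, $\pi_i(w)=\{1+(q-1)w_1\}/(qK)$. So the last term of (8) receives $-4qw_1+o_p(q)$ from $W$, and $O_p(\ell)=o_p(q)$ from the other points. Hence

$$
C^0(w)-\|e\|^2=q(8w_1^2-4w_1)+o_p(q),
$$

and $w^{[1]}_1\to1/4$.

*The later steps.* Put $t_1=1/4$ and $t_{j+1}=t_j^2$. Suppose that $j\le J-1$ and that $v=w^{[j]}$ satisfies

$$
v_j\to t_j,\qquad B_rv_r^2=o_p(B_j)\quad\text{for }1\le r<j.\tag{16}
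$$

We have just verified this for $j=1$. By (15), $R(v)=O_p(B_j)$, so $R(v)/K=O_p(B_{j+1})$.

On each $S_r$, every tree is a coarsening of type 0. The noise $P(v)e$ therefore has squared norm $O_p(\ell)=o_p(B_j)$ there. The contributions to $Q(w,v)$ are as follows.

- On $S_j$, $\pi_i(w)=\{1-w_j-w_{j+1}+o(1)\}/K$ and $\sum_{S_j}u_i(v)^2=\{t_j^2+o_p(1)\}B_j$.
- Each other $S_r$ contributes $o_p(B_{j+1})$, since $B_rv_r^2=o_p(B_j)$.
- Elsewhere $\pi_i(w)\le\{w_1+o(1)\}/K$, which contributes $\{w_1+o(1)\}O_p(B_{j+1})$.

By (15) and Lemma 3(a), both $(w_1+w_j)B_{j+1}$ and $H(w,v)$ are $O_p(K^{-1/2})\{R(w)B_{j+1}\}^{1/2}$. So (7) becomes

$$
C(w\mid v)-\|e\|^2=R(w)+2t_{j+1}B_{j+1}(1-w_{j+1})+o_p\{R(w)+B_{j+1}\}.
$$

Compare its minimizer $w=w^{[j+1]}$ with the vector that puts $t_{j+1}$ on type $j+1$ and the rest on type 0. This shows first that $R(w)=O_p(B_{j+1})$, and then that

$$
\sum_{r=1}^jB_rw_r^2+B_{j+1}(w_{j+1}-t_{j+1})^2\le J\ell+o_p(B_{j+1}).
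$$

If $j+1<J$, then $\ell=o(B_{j+1})$, and (16) holds for $j+1$. If $j+1=J$, then $B_J=\beta\ell$ and $w_J\ge t_J-\sqrt{J/\beta}-o_p(1)$. For $\beta\ge4J/t_J^2$ we obtain

$$
\rho(w^{[J]})\ge\beta t_J^2/(4J)-o_p(1).
$$

The constant $\beta$ can be arbitrarily large. When $J=2$, $|\mu_i|\le\sqrt\beta$.

**The example with $\mu=0$.** Suppose that $K^{2J-1}=o(n)$. Modify Forest B by setting $\mu=0$ and letting $\ell\to\infty$ with $\ell=o(n/K^{2J-1})$. Keep only two types: type 0, and type 0 with $W$ cut into $q$ blocks. As before, $\hat w$ is asymptotically optimal.

If the second type has weight $t$, then $R=\xi+4(q-1)t^2$ with $\xi\asymp\ell$. The calculation for the first step now gives $t\to1/2$.

Suppose that the weight after step $j\le J-1$ is $s\asymp K^{1-j}$, and put $\tau=(2s-s^2)/K$. Only the leverages on $W$ depend on $t$. Up to terms free of $t$,

$$
H=\{4+o_p(1)\}qts/K,\qquad Q=\{4+o_p(1)\}qts^2/K .
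$$

Since $M^2=o(\ell)$ and $\ell=o(q\tau^2)$, (7) equals $4q(t-\tau)^2+o_p\{q(t^2+\tau^2)\}$ up to terms free of $t$. The next weight is therefore $\{1+o_p(1)\}\tau\asymp K^{-j}$. By induction, $\rho(w^{[J]})$ has order $n/(K^{2J-1}\ell)\to\infty$.

**Necessity of $n^{1/4}$.** Use Forest A3. We have $R(w)\ge t^2U$. By (11) and $\ell=o(U)$, equality holds up to $o_p(U)$ on the segment from the coarse tree to $\bar w$. The equal weights lie on this segment, with $t\to1/2$. Summing (5) gives

$$
n\hat\sigma^2=\|e\|^2-2\sum_ie_i^2\pi_i(w^{\rm eq})+O_p(U)=n-\{1+o_p(1)\}n'/K .
$$

The leverages are constant on $I$ and on its complement, and $\sum_I(e_i^2-1)=O_p(\sqrt n)=o_p(n/K)$. So (8) gives

$$
C^0(w)-\|e\|^2=\{1+o_p(1)\}R(w)-2\alpha tU+o_p(U),\qquad\alpha=n'/n>1/4 .
$$

A minimizer of such a criterion has $R=O_p(U)$ and $t=\min(\alpha,1)+o_p(1)$. By (7) and (12), every later criterion has the same form, with $\alpha=2t(w^{[j]})$. Hence $t(w^{[J]})\ge1/4-o_p(1)$, and $\rho(w^{[J]})\ge\{1/16-o_p(1)\}U/\ell\to\infty$. ∎

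### B.5 Proof of Theorem 3

Divide (5) by $1-2\pi_i(w)$ and sum over $i$. Apply Lemma 2(c) to a Lipschitz function that equals $1/(1-2s)$ on $[0,1/3]$. This gives

$$
C^{\rm cvx}(w)=\|e\|^2+\sum_i\frac{u_i(w)^2}{1-2\pi_i(w)}+o_p\{L(w)\}.\tag{17}
$$

The sum lies between $L(w)$ and $L(w)k/(k-2)$. This proves the bound, and with it sufficiency.

Conversely, suppose that $k_n\le K$ along a subsequence, for a fixed integer $K\ge3$. Take uniform predictors and standard normal errors. Sort the points by their first coordinate and cut them into blocks of size $K$, with the last block absorbing the remainder. Let $\mu_i=\pm K^{-1/2}$ on alternate blocks.

Combine the one-leaf tree with the tree whose leaves are these blocks, giving weight $t$ to the latter. Then $R=(n/K)\{(1-t)^2+t^2\}+O(1)$, so Conditions 1–3 hold and asymptotic optimality requires $t\to1/2$. By (17),

$$
\frac Kn\{C^{\rm cvx}-\|e\|^2\}\to\frac{(1-t)^2+t^2}{1-2t/K}
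$$

uniformly in probability. The limit has a positive derivative at $t=1/2$, so the selected weight stays away from $1/2$. ∎
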